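# Bounds on the influence of unobserved confounders after matching on the propensity score

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbaum's sensitivity analysis is derived for units matched exactly on their covariates, but it is routinely applied to units that share only a propensity score. Its premise then fails: odds of treatment that differ by a factor of at most $\Gamma$ at each covariate value can differ by nearly $\Gamma^2$ at a given propensity score. We determine when the analysis is nevertheless correct. For every $\Gamma>1$, the usual analysis of an M-statistic with continuous score $\psi$ keeps its asymptotic level if and only if the matched sets are pairs and $\sqrt\psi$ is subadditive. In all other cases it can reject a true null hypothesis with probability tending to one. The McNemar and sign analyses are also valid, as is the Wilcoxon analysis for continuous outcomes, while several statistics built for high design sensitivity are not. For bounded subadditive scores, we further show that error in the propensity score enters only at second order. A root mean squared error of $o(n^{-1/4})$ suffices, with no outcome model or bias correction, and the exponent is sharp.

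## 1 Introduction

Consider an observational study with a binary treatment $Z$, real potential outcomes $Y(1),Y(0)$, observed outcome $Y=Y(Z)$, observed covariates $X$, and an unobserved factor $U$ such that
$$\{Y(1),Y(0)\}\perp\!\!\!\perp Z\mid X,U. \tag{1.1}$$
When $U$ can be dropped from (1.1), $X$ can be replaced by the propensity score $e(X)=P(Z=1\mid X)$ [20]. This reduction makes matching feasible with many covariates. When $U$ cannot be dropped, the standard tool is Rosenbaum's sensitivity analysis [15, 16], whose derivation uses pairs with identical covariates.

Yadlowsky et al. [21] stress that such pairs are unavailable once the covariates are continuous or numerous. They replace matching by a semi-parametric method with three estimated nuisance functions. Applied work commonly does something simpler: it matches on an estimated propensity score and reports Rosenbaum's bounds unchanged [2, 3]. This paper determines when that practice is valid.

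### 1.1 Bounded selection on unobservables condition

Fix $\Gamma>1$. A distribution has $\Gamma$-selection bias if the odds of treatment of two units with the same $X$ differ by a factor of at most $\Gamma$. Equivalently,
$$\log\frac{P(Z=1\mid X,U)}{P(Z=0\mid X,U)}=\kappa(X)+b(X,U)\log\Gamma,\qquad 0\le b\le1. \tag{1.2}$$
Matching on $\kappa(X)$ would be as good as matching on $X$, but $\kappa$ is not identified, and matching on $e(X)$ does not remove it.

**Example 1.** Let $X$ take two equally likely values, with $e\equiv1/2$ and $Y(1)=Y(0)$. At the first value, $Y\in\{0,1\}$, and $Y=1$ has probability $1/2$ among the treated and $1/5$ among controls. At the second, $Y\in\{-1,0\}$, and $Y=-1$ has probability $1/5$ among the treated and $1/2$ among controls. Then (1.2) holds with $U=Y$ and $\Gamma=4$. Yet in a pair matched on $e(X)$ whose outcomes are $\{1,-1\}$, the odds that the treated unit has the larger outcome are $6.25$.

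### 1.2 Goal: Sensitivity analysis on the propensity score

We test $H_0:Y(1)=Y(0)+\tau_0(X)$ for a specified function $\tau_0$. Inverting such tests gives confidence bounds on an additive effect. Let $R=Y-Z\tau_0(X)-f(X)$, where $f$ is any fixed adjustment, possibly zero. Under $H_0$ we have $R\perp\!\!\!\perp Z\mid X,U$. Let $\mathcal P_\Gamma$ be the set of laws that satisfy this independence and (1.2).

For $I$ pairs, let $D_i$ be the treated-minus-control difference in $R$. Let $w_i\ge0$ be a weight computed from the absolute differences, with $w_i=0$ if $D_i=0$. For $\alpha<1/2$, the large-sample form of Rosenbaum's analysis rejects when
$$T_\Gamma=\frac{\sum_i w_i\,g(D_i)}{(\Gamma\sum_i w_i^2)^{1/2}}>z_{1-\alpha},\qquad g(d)=1\{d>0\}-\Gamma\,1\{d<0\}. \tag{1.3}$$
M-statistics [17] use $w_i=\psi(|D_i|)$, and signed rank statistics use $w_i=\varphi(\operatorname{rank}|D_i|/I)$.

The classical justification of (1.3) is that each sign is positive with odds at most $\Gamma$, given the absolute differences. Example 1 shows that this is false after propensity score matching. Our goal is to find the statistics for which (1.3) still has level $\alpha$ on $\mathcal P_\Gamma$, with $\Gamma$ keeping its meaning in (1.2).

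**Notation.** Throughout, $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and not identically zero, with $\psi(0)=0$. The function $\varphi:[0,1]\to[0,\infty)$ is nondecreasing with positive integral. A score $S=s(X)$ is *balancing* if $e(X)$ is a function of $S$, in which case $X\perp\!\!\!\perp Z\mid S$ [20]. A test *fails* if its rejection probability tends to one under some $P\in\mathcal P_\Gamma$, even with exact matching on the true propensity score. All variables take values in standard Borel spaces.

### 1.3 Related Work

Condition (1.2) keeps the true odds of treatment within a factor $\Gamma$ of the odds implied by $e(X)$ [22]. After pair matching on $e(X)$, the classical argument therefore applies with $\Gamma^2$ in place of $\Gamma$.

The closest work is that of Pimentel and Huang [14] and Li [11]. The first adjusts permutation probabilities using the propensity score, and its bias bound is $\Gamma^2$; see [11, Section 3.5]. The second retains $\Gamma$ by using the conditional density of $Y(0)$ given $X$, which must be estimated. We retain $\Gamma$ using the propensity score alone, and leave the test unchanged. Other work on inexact matching and estimated scores includes [1, 7, 9, 10].

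For binary outcomes, our basic inequality reduces to the classical attenuation of an odds ratio when a balanced covariate is omitted [5]. Hasegawa and Small [8] show that McNemar's analysis needs only a bound on the average bias across pairs. Lin et al. [12] treat the confounder as random, under exact matching. Our reduction to two latent classes has a counterpart for bounded-range mechanisms in differential privacy [4]. To our knowledge, the characterization of valid scores, the second-order property and the rank results are new.

### 1.4 Outline

Section 2 classifies M-statistics when the propensity score is known, and Section 3 allows it to be estimated. Section 4 treats signed rank statistics. Section 5 gives numerical examples. Proofs are in the appendices.

## 2 With a known propensity score

In this section the matched sets are i.i.d. For each set, a value of a balancing score $S$ is drawn from any distribution that is absolutely continuous with respect to the law of $S$. One treated unit and $m$ controls are then drawn independently from $P(\cdot\mid S,Z=1)$ and $P(\cdot\mid S,Z=0)$.

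### 2.1 A bound on weighted signs

At each covariate value, the model has a representation with two latent classes, high and low.

**Lemma 2.1.** *For $P\in\mathcal P_\Gamma$ there are probability kernels $H_x,L_x$ and a function $p=p(x)\in[0,1]$ such that, with $c=1/\{1+(\Gamma-1)p\}$ and $q=\Gamma cp$,*
$$P(R\in\cdot\mid x,Z=0)=pH_x+(1-p)L_x,\qquad P(R\in\cdot\mid x,Z=1)=qH_x+(1-q)L_x .$$

Although individual signs can be too favorable to treatment, certain weighted averages of them cannot.

**Theorem 2.1.** *The inequality*
$$\mathbb E[\psi(|D|)1\{D>0\}]\le\Gamma\,\mathbb E[\psi(|D|)1\{D<0\}] \tag{2.1}$$
*holds for every $P\in\mathcal P_\Gamma$ and every pair matched on a balancing score if and only if*
$$\sqrt{\psi(a+b)}\le\sqrt{\psi(a)}+\sqrt{\psi(b)}\qquad\text{for all }a,b\ge0. \tag{2.2}$$

The proof is in Appendix A.2. Two units with different covariates have four possible combinations of classes, and only one has odds above $\Gamma$. The other three form a path between the two responses of that combination. Under (2.2), a large weight on the exceptional combination forces enough weight onto the path to cancel its excess.

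### 2.2 Asymptotic properties

With $m$ controls, the conventional analysis is as follows [6, 17]. Extend $\psi$ to an odd function. In a set with treated response $R_0$ and control responses $R_1,\dots,R_m$, put
$$w_j=\sum_k\psi(R_j-R_k),\qquad \mu=\max_{\gamma\in[1,\Gamma]^{m+1}}\frac{\sum_j\gamma_jw_j}{\sum_j\gamma_j}.$$
The deviate sums $w_0-\mu$ over the sets and divides by the square root of the summed variances of the $w_j$ under the maximizing weights. For $m=1$ this is (1.3).

**Theorem 2.2.** *Fix any $\Gamma>1$.*

*(a) If $m=1$ and (2.2) holds, then $\limsup_I P(T_\Gamma>z_{1-\alpha})\le\alpha$ for every $P\in\mathcal P_\Gamma$ with $0<\mathbb E\psi(|D|)^2<\infty$.*

*(b) If $m=1$ and (2.2) does not hold, the test fails.*

*(c) If $m\ge2$ and $\psi$ is continuous, the test fails.*

See Appendix A.3 for the proof.

**Example 2** (Valid scores). Every subadditive $\psi$ satisfies (2.2). This covers the mean difference $\psi(t)=t$, Huber's score $\min(t,K)$, and the sign and McNemar score $1\{t>0\}$. The power $\psi(t)=t^r$, $r>0$, is valid exactly when $r\le2$.

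**Example 3** (Inner trimming). Scores that vanish near zero were proposed to increase design sensitivity [19]. They violate (2.2).

Part (c) has a simple repair. Under (2.2), the average of $\psi(|R_0-R_j|)g(R_0-R_j)$ over a set's controls has nonpositive mean. A one-sample $t$-test on these averages is therefore asymptotically valid when their variance is finite and positive.

For pairs there is also a finite-sample test that needs no moment condition.

**Corollary 2.1.** *If $m=1$, (2.2) holds and $P\in\mathcal P_\Gamma$, then for each fixed $t>0$,*
$$P\left(\prod_{i=1}^I\frac{(1+\Gamma)\exp(tw_i1\{D_i>0\})}{1+\Gamma\exp(tw_i)}\ge\frac1\alpha\right)\le\alpha .$$

### 2.3 When the parameter must be squared

The bound of [21] on the average treatment effect uses, as a lower bound on $\mathbb E[Y(1)\mid X,Z=0]$, the root $\theta$ of
$$\mathbb E[(Y-\theta)_+-\Gamma(\theta-Y)_+\mid X,Z=1]=0. \tag{2.3}$$

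**Proposition 2.1.** *(a) If $\psi$ vanishes near zero, the paired test run at any $\Gamma'<\Gamma^2$ fails on $\mathcal P_\Gamma$.*

*(b) Replace $X$ by $e(X)$ and $\Gamma$ by $\Gamma'$ in (2.3). The root is a lower bound on $\mathbb E[Y(1)\mid e(X),Z=0]$ for all integrable laws satisfying (1.1) and (1.2) if and only if $\Gamma'\ge\Gamma^2$.*

The last two results are proved in Appendix A.4.

## 3 With an estimated propensity score

We now form the pairs from a sample. The distribution, and the dimension of $X$, may change with $n$.

**Assumption 1.** The data are $n$ i.i.d. units from $P_n\in\mathcal P_\Gamma$. The score $S=s_n(X)$ takes countably many values. Both $s_n$ and $f$ are fixed or computed from independent data. Disjoint treated–control pairs with equal $S$ are formed by any rule that uses only $(S_j,Z_j)_{j\le n}$ and independent randomization.

**Assumption 2.** For some $a_0>0$, $P_n(\sum_iw_i^2\ge a_0n)\to1$.

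**Assumption 3.** For some $\epsilon>0$, $\epsilon\le e(X)\le1-\epsilon$.

Given any auxiliary data, measure the error of the score by
$$r_n^2=\mathbb E[\operatorname{Var}\{e(X)\mid S\}].$$
If $S$ is an estimate $\hat e(X)$ rounded to a grid of width $h_n$, then $r_n\le\|\hat e-e\|_{2,P_n}+h_n$. One may take $h_n=n^{-1/3}$.

Let $M(x,x')=\mathbb E[\psi(|D|)g(D)]$ for a pair whose treated unit has covariates $x$ and whose control has covariates $x'$. Error in the score makes the orders $(x,x')$ and $(x',x)$ unequally likely. The next lemma shows that the cost is quadratic in this asymmetry.

**Lemma 3.1.** *Let $P\in\mathcal P_\Gamma$, and let $\psi\le1$ be subadditive. With $C_\Gamma=12\Gamma^5/(\Gamma-1)$,*
$$(1+\xi)M(x,x')+(1-\xi)M(x',x)\le C_\Gamma\xi^2\qquad\text{for all }|\xi|\le1 .$$

**Theorem 3.1.** *Let $\psi$ be bounded and subadditive, and let Assumptions 1–3 hold. If $r_n=o_P(n^{-1/4})$, then*
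$$\limsup_{n\to\infty}P_n(T_\Gamma>z_{1-\alpha})\le\alpha .$$

The theorem assumes nothing about how the outcome depends on $X$. Imbalance matters only when the two units' response distributions differ, and for $\Gamma>1$ that same difference creates slack in (2.1). The slack absorbs the first-order bias. This mechanism disappears at $\Gamma=1$, where $C_\Gamma$ diverges.

For comparison, [21] requires rates for two outcome-dependent functions as well as for $e$, although it covers the broader null hypothesis of no average effect.

**Proposition 3.1.** *For any $r_n\to0$ with $n^{1/4}r_n\to\infty$, there are laws and matchings satisfying Assumptions 1–3, with score error $r_n$ for large $n$, under which McNemar's analysis rejects with probability tending to one.*

The proofs are in Appendix B.

## 4 Signed rank statistics

Ranks are not a subadditive function of $|D|$, so Theorem 2.1 does not cover Wilcoxon's statistic, $\varphi(t)=t$. A separate argument is needed.

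**Theorem 4.1.** *Consider laws under which $R$ has no atoms given $(X,Z)$.*

*(a) Suppose $\varphi(t)/t$ is nonincreasing, as it is for Wilcoxon's statistic and every concave $\varphi$. Under Assumptions 1 and 2, if $r_n=o_P(1)$, then $P_n(T_\Gamma>z_{1-\alpha})\to0$ for every fixed $\Gamma>1$.*

*(b) If $\varphi(t)=o(t)$ as $t\downarrow0$, the test fails for all sufficiently large $\Gamma$. If $\varphi$ vanishes on $[0,1/2]$, it fails for every $\Gamma>1$.*

Thus Wilcoxon's analysis needs only a consistent propensity score. The power $\varphi(t)=t^r$ is valid for all $\Gamma>1$ exactly when $r\le1$. Part (b) applies to Noether's statistic $1\{t>2/3\}$ [13] and to the large-sample score of the $(8,7,8)$ U-statistic [18].

Ordinary caliper matching on the true score is also covered.

**Corollary 4.1.** *Fix $P\in\mathcal P_\Gamma$ under which $R$ has a density given $(X,Z)$. Form disjoint pairs from $(e(X_j),Z_j)_{j\le n}$ by any rule that keeps the within-pair differences in $e$ below a caliper tending to zero. Under Assumption 2 and the condition on $\varphi$ in Theorem 4.1(a), the rejection probability tends to zero.*

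The proofs are in Appendix C.

## 5 Numerical examples

The design sensitivity of a paired M-statistic is $\mathbb E[\psi(|D|)1\{D>0\}]/\mathbb E[\psi(|D|)1\{D<0\}]$ under the alternative [19]. Table 1 takes $D\sim N(1/2,1)$. It gives the largest bias in (1.2) that a large propensity-matched study can exclude.

**Table 1.**

| Score $\psi(t)$ | Using the $\Gamma^2$ bound | Using Theorem 2.2 |
|---|---|---|
| $1\{t>0\}$ | 1.50 | 2.24 |
| $t$ | 1.88 | 3.53 |
| $t^2$ | 2.23 | 4.96 |

The failures can occur at moderate $\Gamma$. The $(8,7,8)$ score is $\varphi(t)=56t^6-48t^7$. Take $\Gamma=4$, $p_1=1/5$ and $p_2=1/2$ in Appendix C.3. The right side of (C.3) is then $0.0788-0.0319>0$, so the test rejects a true null with probability tending to one.

## 6 Discussion

The $\Gamma$-selection bias condition is not preserved when covariates are reduced to the propensity score. The classical paired analyses remain valid anyway, and they tolerate slow estimation of the score. Two devices that increase design sensitivity under exact matching, discarding small differences and adding controls, can make the conventional analysis invalid.

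The positive results concern sharp hypotheses such as additive effects. Proposition 2.1 shows that the average effect bound of [21] does not share their robustness. The negative results are worst-case statements, and the excess can be small for a given distribution. We have not treated propensity scores or Huber scales fitted on the analysis sample, or rank scores that satisfy neither condition of Theorem 4.1.

## A Proofs for results with a known score

### A.1 Proof of Lemma 2.1

Write $\Gamma^{b(X,U)}=\Gamma h+(1-h)$ with $h\in[0,1]$, and put $p=\mathbb E[h\mid x,Z=0]$. By Bayes' rule and $R\perp\!\!\!\perp Z\mid X,U$, the law of $(R,U)$ given $(x,Z=1)$ has density $c\{\Gamma h+1-h\}$ with respect to its law given $(x,Z=0)$. Define
$$pH_x(A)=\mathbb E[h1_A(R)\mid x,Z=0],\qquad(1-p)L_x(A)=\mathbb E[(1-h)1_A(R)\mid x,Z=0],$$
choosing a kernel arbitrarily when its coefficient is zero. The claim follows because $1-q=c(1-p)$. ∎

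**Two-stratum laws.** Our counterexamples use the following family. Fix $0<p_1\le p_2<1$, with corresponding $c_x$ and $q_x$, and four numbers $y_{xH},y_{xL}$. Let $X$ be uniform on $\{1,2\}$, and let $Z$ be an independent Bernoulli$(1/2)$ variable. Let $U=H$ with probability $p_X$ if $Z=0$ and $q_X$ if $Z=1$, and let $U=L$ otherwise. Set $R=y_{XU}$. The odds of treatment are $\Gamma c_x$ at $(x,H)$ and $c_x$ at $(x,L)$, so this law is in $\mathcal P_\Gamma$. Its propensity score is constant.

### A.2 Proof of Theorem 2.1

*Sufficiency.* Truncation preserves (2.2), so by monotone convergence we may take $\psi$ bounded. Define $M$ as in Section 3. The two units' covariates are i.i.d. given $S$, so it suffices to show that
$$M(x,x')+M(x',x)\le0. \tag{A.1}$$

Use primes for quantities at $x'$. By symmetry assume $p\le p'$, so that $c'\le c\le1\le\Gamma c'$. Draw $y_H,y_L,y'_H,y'_L$ independently from $H_x,L_x,H_{x'},L_{x'}$, and put $d_{ab}=\psi(|y_a-y'_b|)$.

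Let $u_{ab}$ be the probability that the units at $x$ and $x'$ have classes $a$ and $b$ when the first is treated and the second is a control. Let $v_{ab}$ be the same probability with the treatments reversed. Then
$$M(x,x')=\mathbb E\sum_{a,b} u_{ab}d_{ab}\,g(y_a-y_b'),\qquad M(x',x)=\mathbb E\sum_{a,b} v_{ab}d_{ab}\,g(y_b'-y_a).$$
Taking the less favorable sign for each term gives, for $|\xi|\le1$,
$$(1+\xi)M(x,x')+(1-\xi)M(x',x)\le\mathbb E\sum_{a,b}\omega_{ab}(\xi)d_{ab}, \tag{A.2}$$
where
$$\omega_{ab}(\xi)=\max\{(1+\xi)u_{ab}-\Gamma(1-\xi)v_{ab},\ (1-\xi)v_{ab}-\Gamma(1+\xi)u_{ab}\}.$$
The following table lists these quantities and defines $B,G_1,G_2,G_3\ge0$.

| $ab$ | $u_{ab}$ | $v_{ab}$ | $\omega_{ab}(0)$ |
|---|---|---|---|
| $HL$ | $\Gamma c\,p(1-p')$ | $c'p(1-p')$ | $B=\Gamma p(1-p')(c-c')$ |
| $HH$ | $\Gamma c\,pp'$ | $\Gamma c'pp'$ | $-G_1=-\Gamma pp'(\Gamma c'-c)$ |
| $LH$ | $c(1-p)p'$ | $\Gamma c'(1-p)p'$ | $-G_2=-\Gamma(1-p)p'(c-c')$ |
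| $LL$ | $c(1-p)(1-p')$ | $c'(1-p)(1-p')$ | $-G_3=-(1-p)(1-p')(\Gamma c'-c)$ |

If $B=0$, (A.1) follows. Otherwise $0<p<p'<1$ and every $G_j>0$. Since
$$\frac{c-c'}{\Gamma c'-c}=\frac{p'-p}{1-p'+\Gamma p}, \tag{A.3}$$
we have
$$\frac B{G_1}+\frac B{G_3}=\frac{p'-p}{(1-p)p'}\cdot\frac{(1-p)(1-p')+\Gamma pp'}{1-p'+\Gamma p}\le\frac{p'-p}{(1-p)p'}=1-\frac B{G_2}.$$
Hence $\sum_j1/G_j\le1/B$. Apply monotonicity and (2.2) along the path $y_H,y'_H,y_L,y'_L$, and then the Cauchy–Schwarz inequality:
$$d_{HL}\le\big(\sqrt{d_{HH}}+\sqrt{d_{LH}}+\sqrt{d_{LL}}\big)^2\le\frac{G_1d_{HH}+G_2d_{LH}+G_3d_{LL}}B.$$
Together with (A.2) at $\xi=0$, this proves (A.1).

*Necessity.* Suppose (2.2) fails at $a,b>0$. Because
$$\inf_{0<t<1}\left\{\frac{\psi(a)}{1-t}+\frac{\psi(b)}t\right\}=\big(\sqrt{\psi(a)}+\sqrt{\psi(b)}\big)^2,$$
some $t\in(0,1)$ makes the expression in braces smaller than $\psi(a+b)$. Take the two-stratum law with
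$$y_{1H}=a,\qquad y_{1L}=y_{2H}=0,\qquad y_{2L}=-b, \tag{A.4}$$
and with $p_1=\delta t/\Gamma$ and $1-p_2=\delta(1-t)$. The identity $q(1-p)=\Gamma p(1-q)$ gives $M(1,1)=M(2,2)=0$. From the table,
$$4\,\mathbb E[\psi(|D|)g(D)]=B\psi(a+b)-G_1\psi(a)-G_3\psi(b).$$
By (A.3), $G_1/B\to1/(1-t)$ and $G_3/B\to1/t$ as $\delta\to0$. The expectation is therefore positive for small $\delta$. ∎

### A.3 Proof of Theorem 2.2

We use the following fact. Let $h$ be concave and nondecreasing with $h(0)=0$. If $\psi$ is subadditive, or satisfies (2.2), then $h\circ\psi$ has the same property. Indeed, $h(t)$ and $\sqrt{h(t^2)}$ are nondecreasing with nonincreasing ratios to $t$, so both are subadditive.

(a) Let $w=\psi(|D|)$ and $V=wg(D)$. Theorem 2.1 gives $\mathbb EV\le0$. If $\mathbb EV<0$, then $T_\Gamma\to-\infty$.

Suppose $\mathbb EV=0$. Let $h_K(t)=t-t^2/(2K)$ for $t\le K$, and $h_K(t)=K/2$ otherwise. Theorem 2.1 for $h_K\circ\psi$ gives $\mathbb E[2K\{w-h_K(w)\}g(D)]\ge0$. The factor $2K\{w-h_K(w)\}$ lies in $[0,w^2]$ and tends to $w^2$, so $\mathbb E[w^2g(D)]\ge0$ by dominated convergence. Now
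$$V^2=\Gamma w^2-(\Gamma-1)w^2g(D), \tag{A.5}$$
so $\mathbb EV^2\le\Gamma\mathbb Ew^2$. Thus $T_\Gamma$ is asymptotically centered normal with variance at most one.

(b) The law in the necessity proof has bounded $V$ with $\mathbb EV>0$, so $T_\Gamma\to\infty$.

(c) Let $a$ be the smallest point at which $\psi$ attains some positive value. For $b<a$ close to $a$, we have $0<\psi(b)<\psi(a)$.

Consider a set with one or two responses in $\{a,b\}$ and the rest zero. It contains a zero because $m\ge2$. A weight vector attains $\mu$ if it gives weight $\Gamma$ to the scores above its weighted mean and weight $1$ to those below. When $b=a$, the vector with weight $\Gamma$ on the nonzero responses and $1$ on the zeros has this property, with strict inequalities. By continuity it still does for $b$ close to $a$. Fix such a $b$, and fix $1<\rho<\psi(a)/\psi(b)$.

Take the two-stratum law with $y_{1H}=a$, $y_{2H}=b$, $y_{1L}=y_{2L}=0$, $p_1=\delta$ and $p_2=\rho\delta$. The treated-to-control likelihood ratios at $a,b,0$ are $\Gamma c_1,\Gamma c_2,\bar c$, where $\bar c$ is the average of the $c_x$ with weights $1-p_x$. With $\eta=(\Gamma-1)(\rho-1)/2$,
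$$c_1/\bar c=1+\eta\delta+O(\delta^2),\qquad c_2/\bar c=1-\eta\delta+O(\delta^2).$$
Given the unordered responses, each unit is the treated one with probability proportional to its likelihood ratio. The contributions to $\mathbb E[w_0-\mu]$ are as follows.

- Sets with no nonzero response contribute zero.
- Sets with three or more have probability $O(\delta^3)$.
- Sets with exactly two have probability $O(\delta^2)$ and conditional mean $O(\delta)$.
- Sets whose only nonzero response is $a$ have probability $(\Gamma+m)\delta/2+O(\delta^2)$ and conditional mean $(m+1)\psi(a)\Gamma m\eta\delta/(\Gamma+m)^2+O(\delta^2)$.
- For $b$, the leading probability is multiplied by $\rho$, and $\psi(a)\eta$ is replaced by $-\psi(b)\eta$.

Therefore
$$\mathbb E[w_0-\mu]=\frac{m(m+1)\Gamma\eta}{2(\Gamma+m)}\{\psi(a)-\rho\psi(b)\}\delta^2+O(\delta^3),$$
which is positive for small $\delta$. The scores are bounded, so the deviate tends to infinity. ∎

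### A.4 Proofs of Corollary 2.1 and Proposition 2.1

Each factor in Corollary 2.1 equals $1+h(w_i)g(D_i)$, where $h(w)=(e^{tw}-1)/(1+\Gamma e^{tw})$. This is an increasing affine function of the logistic function at $tw+\log\Gamma>0$, so it is concave and increasing, with $h(0)=0$. By Theorem 2.1, each factor has mean at most one. The factors are positive and independent, so Markov's inequality applies. ∎

For Proposition 2.1, use (A.4) with $a=b$ and $p_1=1-p_2=\delta$. As $\delta\to0$, $\Gamma c_1/c_2\to\Gamma^2$.

For (a), choose $a$ with $\psi(a)=0<\psi(2a)$. A pair with positive weight then has a positive sign with odds $\Gamma c_1/c_2$, which exceeds $\Gamma'$ for small $\delta$.

For necessity in (b), take $a=1$ and $Y(1)=R$. Then $\mathbb E[R\mid Z=0]=0$, while $P(R=1\mid Z=1)/P(R=-1\mid Z=1)=\Gamma c_1/c_2$. If this exceeds $\Gamma'$, the root is positive.

For sufficiency, apply Lemma 2.1 to $Y(1)$ and average over $X$ given $e(X)$. The likelihood ratio between the arms lies in $[1/\Gamma,\Gamma]$. So, given $e(X)$ and for $\Gamma'\ge\Gamma^2$,
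$$\mathbb E[Y(1)-\theta\mid Z=0]\ge\Gamma^{-1}\mathbb E[(Y-\theta)_+-\Gamma^2(\theta-Y)_+\mid Z=1]\ge0.\qquad∎$$

## B Proofs for results with an estimated score

### B.1 Proof of Lemma 3.1

Put $\xi_0=(\Gamma-1)/(3\Gamma+1)$. If $|\xi|>\xi_0$, then (A.1) and $-\Gamma\le M\le1$ bound the left side by $(1+\Gamma)|\xi|\le(1+\Gamma)\xi^2/\xi_0\le C_\Gamma\xi^2$.

Now let $|\xi|\le\xi_0$. Assume $p\le p'$, changing the sign of $\xi$ if necessary. Subadditivity gives $|d_{HL}-d_{LH}|\le d_{HH}+d_{LL}$. Hence the sum in (A.2) is at most
$$(\omega_{HH}+|\omega_{HL}|)\,d_{HH}+(\omega_{LH}+\omega_{HL})\,d_{LH}+(\omega_{LL}+|\omega_{HL}|)\,d_{LL}. \tag{B.1}$$
At $\xi=0$ the three coefficients are
$$B-G_1=-\Gamma(\Gamma-1)c\,p^2,\qquad B-G_2=-\Gamma(\Gamma-1)cc'(p'-p)^2,$$
$$B-G_3=-(\Gamma-1)c'(1-p')^2 .$$
Put $\beta=(\Gamma-1)/\Gamma$ and $(t_1,t_2,t_3)=(p,\,p'-p,\,1-p')$. The $j$th coefficient at zero is at most $-\beta t_j^2$. We claim that it changes by at most $4\Gamma^2t_j|\xi|$.

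Each $\omega_{ab}$ is Lipschitz with constant $\Gamma(u_{ab}+v_{ab})$. The first coefficient therefore has constant $\Gamma(q+p)\le2\Gamma^2t_1$. The third has constant $\Gamma(2-p'-q')\le2\Gamma t_3$. The second has constant at most $2\Gamma$, which suffices if $t_2\ge1/2$.

If $t_2<1/2$, then $c/c'=1+(\Gamma-1)ct_2\le(\Gamma+1)/2$. Consequently
$$\frac{\Gamma c}{c'}\ge\frac{\Gamma c'}c\ge\frac{2\Gamma}{\Gamma+1}=\frac{1+\xi_0}{1-\xi_0}.$$
The maximizing branches of $\omega_{HL}$ and $\omega_{LH}$ thus do not change on $[-\xi_0,\xi_0]$. Their sum is linear there, with slope
$$u_{HL}+\Gamma v_{HL}-v_{LH}-\Gamma u_{LH}=-\Gamma(c+c')t_2 .$$
This proves the claim.

Each coefficient in (B.1) is now at most $-\beta t_j^2+4\Gamma^2t_j|\xi|\le4\Gamma^4\xi^2/\beta$. Since $0\le d_{ab}\le1$, the lemma follows. ∎

### B.2 Proof of Theorem 3.1

Rescale so that $\psi\le1$. Let $\mathcal F$ be generated by the auxiliary data, $(S_j,Z_j)_{j\le n}$ and the matching. Given $\mathcal F$, the units are independent with laws $P_n(\cdot\mid S_j,Z_j)$.

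*Step 1: the mean.* In stratum $s$, let $\nu$ be the law of $X$, and let $\bar e_s$ and $\sigma_s^2$ be the mean and variance of $e(X)$. Write $e=e(x)$ and $e'=e(x')$. A pair's covariates have density $e(1-e')/\{\bar e_s(1-\bar e_s)\}=k(1+\xi)$ with respect to $\nu\otimes\nu$, where
$$k=\frac{e(1-e')+e'(1-e)}{2\bar e_s(1-\bar e_s)},\qquad\xi=\frac{e-e'}{e(1-e')+e'(1-e)} .$$
Here $k$ is symmetric and $\xi$ is antisymmetric, and the denominator of $\xi$ is at least $\epsilon$. For $V_i=w_ig(D_i)$, symmetrization and Lemma 3.1 give
$$\mathbb E[V_i\mid\mathcal F]\le\frac{C_\Gamma}2\iint k\xi^2\,d\nu\,d\nu\le\frac{C_\Gamma\sigma_s^2}{2\epsilon\,\bar e_s(1-\bar e_s)}=:\Delta_i .$$
The number $I_s$ of pairs in the stratum is at most its number of treated units and at most its number of controls. Given the auxiliary data, it follows that
$$\mathbb EI_s\le2nP_n(S=s)\,\bar e_s(1-\bar e_s). \tag{B.2}$$
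Hence $\Delta=\sum_i\Delta_i$ has conditional mean at most $C_\Gamma nr_n^2/\epsilon$, and $\Delta=o_P(\sqrt n)$. Put $\mu=\sum_i\mathbb E[V_i\mid\mathcal F]$ and $K=\Delta-\mu\ge0$.

*Step 2: the variance.* The score $\psi-\psi^2/2$ also satisfies the conditions of Lemma 3.1. Step 1 for this score gives $-\sum_i\mathbb E[w_i^2g(D_i)\mid\mathcal F]\le2K$. Let $\Sigma^2=\sum_i\operatorname{Var}(V_i\mid\mathcal F)$ and $\Sigma_0^2=\Gamma\sum_i\mathbb E[w_i^2\mid\mathcal F]$. By (A.5),
$$\Sigma^2\le\Sigma_0^2+2(\Gamma-1)K. \tag{B.3}$$

*Step 3: the level.* Chebyshev's inequality gives $\Gamma\sum_iw_i^2=\Sigma_0^2+O_P(\sqrt n)$. By Assumption 2, $\Sigma_0^2\ge a_0n/2$ with probability tending to one. Fix $0<z<z_{1-\alpha}$. Outside an event of vanishing probability, rejection implies
$$\sum_iV_i-\mu>K+z\Sigma_0 .$$

We bound the probability of this event given $\mathcal F$. If $K\ge n^{3/4}$ or $\Sigma\le n^{1/4}$, it is $O(n^{-1/2})$ by Chebyshev's inequality and $\Sigma^2\le\Gamma^2n$. Otherwise (B.3) gives $\Sigma\le\Sigma_0(1+o(1))$. The $V_i$ are bounded, so the Berry–Esseen theorem bounds the probability by
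$$1-\Phi(z\Sigma_0/\Sigma)+O(1/\Sigma)\le1-\Phi(z)+o(1).$$
Let $z\uparrow z_{1-\alpha}$. ∎

### B.3 Proof of Proposition 3.1

Let $\xi=2r_n$. Modify the two-stratum law so that $e(1)=(1-\xi)/2$ and $e(2)=(1+\xi)/2$; this preserves (1.2). Take $R=1\{U=H\}$, $p_1=1/2-t\xi$ and $p_2=1/2+t\xi$. Let $S$ be constant, so that the score error is $r_n$, and form as many pairs as possible.

Write $Q(p)=\Gamma p/\{1+(\Gamma-1)p\}$. The control and treated success probabilities are
$$\bar p=\tfrac12-t\xi^2,\qquad\bar q=Q(\tfrac12)+\{tQ'(\tfrac12)+\tfrac12t^2Q''(\tfrac12)\}\xi^2+O(\xi^3).$$
We have $\mathbb E g(D)=\{1+(\Gamma-1)\bar p\}\{\bar q-Q(\bar p)\}$, and
$$\bar q-Q(\bar p)=\{2tQ'(\tfrac12)+\tfrac12t^2Q''(\tfrac12)\}\xi^2+O(\xi^3).$$
The coefficient is positive for small fixed $t>0$. So the numerator of $T_\Gamma$ has positive mean of order $nr_n^2\gg\sqrt n$, while its fluctuation and the denominator are of order $\sqrt n$. ∎

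## C Proofs for signed rank statistics

### C.1 Two lemmas

Call a pair *balanced* if its two covariates are i.i.d. from some law $\nu$ and, given them, the responses are independent with the laws in Lemma 2.1.

**Lemma C.1.** *For a balanced pair with $D\ne0$ almost surely, $\zeta=P(D<0\mid|D|)$ satisfies*
$$\mathbb E\big[2\sqrt{\zeta(1-\zeta)}\big]\ge\frac{4\sqrt\Gamma}{(1+\sqrt\Gamma)^2},\qquad\mathbb E\min(\zeta,1-\zeta)\ge\frac{\pi\sqrt\Gamma/4-1}{\Gamma-1}. \tag{C.1}$$

*Proof.* The left sides are the affinity $\int\sqrt{dF\,dG}$ and half the overlap $\int\min(dF,dG)$ of the laws $F,G$ of $D$ and $-D$. Let $\Pi_z$ be the joint law of the covariate and class in arm $z$. One Markov kernel maps $\Pi_1\otimes\Pi_0$ to $F$ and $\Pi_0\otimes\Pi_1$ to $G$. Affinity and overlap cannot decrease under a kernel, so it suffices to bound them for these products.

Put $y=1+(\Gamma-1)p$. Then
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=\frac{\sqrt\Gamma+y}{(1+\sqrt\Gamma)\sqrt y}\ge\frac{2\Gamma^{1/4}}{1+\sqrt\Gamma}.$$
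Integrating over $\nu$ and squaring gives the first bound.

For the overlap, use the table in Appendix A.2. When $p\le p'$ we have $u_{LH}\ge v_{HL}$, so
$$\sum_{a,b}\min(u_{ab},v_{ab})=v_{HH}+v_{HL}+v_{LL}+u_{LH}\ge p+1-q'.$$
Let $p(t)$ be the quantile function of $p(X)$ under $\nu$, with corresponding $q(t)$ and $y(t)$. The minimum and maximum of two independent uniforms have densities $2(1-t)$ and $2t$. Half the overlap is therefore at least
$$\int_0^1\{(1-t)p(t)+t(1-q(t))\}\,dt=\int_0^1\frac{(1-t)y(t)+t\Gamma/y(t)-1}{\Gamma-1}\,dt .$$
The numerator is at least $2\sqrt{\Gamma t(1-t)}-1$, whose integral is $\pi\sqrt\Gamma/4-1$. ∎

**Lemma C.2.** *For each $\Gamma>1$ there is $\delta_\Gamma>0$ such that any i.i.d. $\zeta,\zeta'\in[0,1]$ satisfying (C.1) have*
$$\mathbb E\min(\zeta,\zeta')\ge\frac1{1+\Gamma}+\delta_\Gamma .$$

*Proof.* Replacing $\zeta$ by $\min(\zeta,1-\zeta)$, we may assume $\zeta\le1/2$. If $\Gamma\ge169$, then $\pi\sqrt\Gamma/4-1\ge\sqrt{\Gamma/2}$, and
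$$\mathbb E\min(\zeta,\zeta')=\int_0^{1/2}P(\zeta>t)^2dt\ge2(\mathbb E\zeta)^2\ge1/\Gamma .$$

For $\Gamma<169$, put $x=\{(\sqrt\Gamma-1)/(\sqrt\Gamma+1)\}^2<3/4$. Let $\theta(t)$ be the quantile function of $1-2\zeta$. The first bound in (C.1) reads $\int_0^1\sqrt{1-\theta^2}\ge1-x$. We must show that
$$A:=1-2\,\mathbb E\min(\zeta,\zeta')=\int_0^12t\,\theta(t)\,dt$$
is bounded strictly below $(\Gamma-1)/(\Gamma+1)=2\sqrt x/(1+x)$.

If $x\le1/3$, Jensen's inequality gives $\int\theta^2\le x(2-x)$. By Cauchy–Schwarz, $A^2\le\frac43x(2-x)$. This is less than $4x/(1+x)^2$, because $(2-x)(1+x)^2=2+3x-x^3<3$.

For larger $x$, integrate $t\theta+\lambda\sqrt{1-\theta^2}\le\sqrt{t^2+\lambda^2}$ to get, for any $\lambda>0$,
$$A\le\sqrt{1+\lambda^2}+\lambda^2\operatorname{arsinh}(1/\lambda)-2\lambda(1-x).$$
The choices $\lambda=1/4$ and $\lambda=1/10$ give $A\le0.662+x/2$ and $A\le0.835+x/5$. The function $2\sqrt x/(1+x)$ is concave on $[0,1]$, and it exceeds $0.866$, $0.942$ and $0.989$ at $x=1/3$, $1/2$ and $3/4$. Checking endpoints, it lies strictly above the first line on $[1/3,1/2]$ and strictly above the second on $[1/2,3/4]$. ∎

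### C.2 Proofs of Theorem 4.1(a) and Corollary 4.1

*Step 1: reduction to balanced pairs.* Condition on $\mathcal F$ as in Appendix B.2. In stratum $s$, the treated and control covariate laws have total variation distance
$$\frac{\mathbb E[\,|e(X)-\bar e_s|\mid S=s]}{2\bar e_s(1-\bar e_s)} .$$
Independently across pairs, maximally couple each control to a control whose covariates follow the treated law. The new pairs are balanced. By (B.2), the expected number of changed pairs given the auxiliary data is at most $nr_n$.

Changing one pair moves the other affected ranks by one place in a common direction. Since $\varphi$ is monotone, the numerator of $T_\Gamma$ changes by at most $(1+2\Gamma)\varphi(1)$. The total change is $o_P(n)$.

*Step 2: balanced pairs.* Let $\zeta_i=P(D_i<0\mid\mathcal F,|D_i|)$, with ordered values $\zeta_{[1]}\ge\dots\ge\zeta_{[I]}$. The signs are independent given $\mathcal F$ and all the $|D_i|$, so
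$$\sum_iw_ig(D_i)=\sum_iw_i-(1+\Gamma)\sum_iw_i\zeta_i+O_P(\sqrt n).$$
Moreover,
$$\frac{\sum_iw_i\zeta_i}{\sum_iw_i}\ge\frac{\sum_k\varphi(k/I)\zeta_{[k]}}{\sum_k\varphi(k/I)}\ge\frac{\sum_kk\,\zeta_{[k]}}{\sum_kk}=\frac2{I(I+1)}\sum_{i\le j}\min(\zeta_i,\zeta_j). \tag{C.2}$$
The first step is the rearrangement inequality. The second is Chebyshev's sum inequality with weights $k$, since $\varphi(k/I)/k$ and $\zeta_{[k]}$ are both nonincreasing.

By bounded differences, the right side of (C.2) equals $\mathbb E[\min(\zeta,\zeta')\mid\mathcal F]+O_P(I^{-1/2})$. Here $\zeta,\zeta'$ are i.i.d. from the average of the conditional laws of the $\zeta_i$. This average satisfies (C.1) by linearity. Lemma C.2 now bounds the numerator of $T_\Gamma$ by
$$-(1+\Gamma)\delta_\Gamma\sum_iw_i+o_P(n).$$
Assumption 2 gives $\sum_iw_i\ge a_0n/\varphi(1)$ with probability tending to one, so the numerator is negative with probability tending to one. ∎

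For Corollary 4.1, only Step 1 changes. The map from $s$ to the density of $R$ given $(e(X)=s,Z=0)$ is measurable into the separable space $L^1$. By Lusin's theorem, for any $\eta>0$ it is uniformly continuous on a compact set that contains $e(X)$ with probability at least $1-\eta$. Couple each control response to one drawn at its treated partner's propensity score. The pairs are disjoint, so the expected number changed is at most $\eta n+o(n)$. Since $\eta$ is arbitrary, this number is $o(n)$. ∎

### C.3 Proof of Theorem 4.1(b)

Take a two-stratum law with $(y_{1H},y_{2H},y_{1L},y_{2L})=(4,3,1,0)$, and add independent Uniform$[0,1/4]$ noise to $R$. Let $F$ be the distribution function of $|D|$. By the Glivenko–Cantelli theorem and the monotonicity of $\varphi$,
$$\frac1I\sum_iw_ig(D_i)\to\mathbb E[\varphi(F(|D|))g(D)].$$

The values of $|D|$ fall in disjoint blocks around $0,1,2,3,4$. The difference of the noises is symmetric, so within each block the sign is independent of $|D|$. Let $\bar\varphi_k$ be the average of $\varphi$ over the rank interval of block $k$.

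Blocks 0 and 1 contain the pairs of equal class. Let $\mu$ be their total probability. In these blocks a positive sign has probability at least $1/2$. By the table in Appendix A.2, blocks 2, 3 and 4 contribute $-G_2/4$, $0$ and $B/4$ to $\mathbb Eg(D)$. Also $G_2=\rho B$, where $\rho$ is the odds ratio of $p_2$ to $p_1$. Hence
$$\mathbb E[\varphi(F(|D|))g(D)]\ge\frac B4(\bar\varphi_4-\rho\bar\varphi_2)-\frac{\Gamma-1}2\int_0^\mu\varphi . \tag{C.3}$$
It suffices to make the right side positive. Let $p_1$ and $p_2$ have odds $1/\sqrt\Gamma$ and $\rho/\sqrt\Gamma$.

Suppose $\varphi(t)=o(t)$. Choose $\rho>1$ with $\rho\int_0^{1/4}\varphi<\int_{3/4}^1\varphi$, and let $\Gamma\to\infty$. Then $\mu=O(\Gamma^{-1/2})$, so the last term of (C.3) vanishes. The probabilities of blocks 2, 3 and 4 tend to $1/4$, $1/2$ and $1/4$, and $B\to1-1/\rho$. The right side of (C.3) therefore has a positive limit.

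Suppose instead that $\varphi$ vanishes on $[0,1/2]$, and fix any $\Gamma>1$. At $\rho=1$ we have $\mu=2\sqrt\Gamma/(1+\sqrt\Gamma)^2<1/2$, and so $\bar\varphi_2<\bar\varphi_4$. By continuity, for $\rho$ slightly above one the last term is zero, $B>0$ and $\rho\bar\varphi_2<\bar\varphi_4$. The right side of (C.3) is again positive. ∎
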